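# Tight Bounds for Compressing Neural Networks: Each Hidden Layer Costs One Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a fully-connected ReLU network can be compressed when only the spectral norms of its layers are controlled. For $L\ge2$ hidden layers of width $h$ and a small fixed error, the optimal size is $h^2/\lambda$ bits, up to a factor polylogarithmic in $\lambda$, where $\lambda$ is the $(L-1)$-fold iterated logarithm of $h$. The lower bound holds for every representation. It holds even if the compressor knows the data distribution and only has to beat random guessing on a task that the network solves with constant margin. In particular, two hidden layers already rule out coresets of $h^{2-c}$ bits. The upper bound is attained by an importance sampling scheme that never looks at the data. Our hard tasks can be learned from $O(h\log h)$ examples, so generalization bounds based on compression can overestimate the required sample size almost quadratically.

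## 1 Introduction

Trained neural networks can often be pruned heavily with little loss of accuracy. Baykal et al. (2019) gave a provable version of this observation: sampling edges by their empirical sensitivity preserves the output on most inputs, and counting the retained edges yields a generalization bound. Their guarantee needs two distributional assumptions. Its size also depends on a product, over the layers, of ratios that measure cancellation inside neurons, and nothing prevents this product from cancelling the savings.

This leaves a basic question. A network of width $h$ and fixed depth has order $h$ neurons and order $h^2$ weights. *How much must be stored to reproduce its predictions on a given distribution?* For bounded spectral norms and fixed accuracy, the published bounds that we know of place the answer between $h$ and $h^2$ bits.

We show that the answer is

$$
\frac{h^2}{\lambda}\,(\log\lambda)^{O(1)},\qquad \lambda=\underbrace{\log\log\cdots\log}_{L-1}\,h .
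$$

The best compression ratio is thus about $\log h$ for two hidden layers, about $\log\log h$ for three, and so on. The contributions are:

1. A lower bound of $\Omega(h^2/\lambda)$ bits against all compression schemes, including data-dependent ones with unlimited computation.
2. A data-independent sampling scheme and a polynomial-time decoder that match this bound up to a factor $O(\log^7\lambda)$.
3. Consequences for sparse coresets and for generalization bounds, including a nearly quadratic gap between learnability and compressibility.

## 2 Related Work

**Coresets and pruning.** The sensitivity approach of Baykal et al. (2019) was followed by neuron coresets (Mussay et al., 2020; Tukan et al., 2022). Width-independent sizes are known for a fixed analytic network with low-dimensional input (Wang et al., 2026), and for networks whose weights are all $O(1/h)$ (Rauchwerger et al., 2026). Spectral bounds allow much more, for instance arbitrary orthogonal layers.

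**Limits of compression.** Gao et al. (2019) and Isik et al. (2022) apply rate-distortion theory to random weights, with linear models or a distortion measured on the weights. We instead treat compression as one-way communication from the network to the input. Hypercontractivity was used for one-way lower bounds by Gavinsky et al. (2007). Our derivative estimate is related to the Gaussian behavior of random projections (Diaconis and Freedman, 1984).

**Unbiased estimation.** The closest precursor of our upper bound is Daniely and Granot (2019), who propagate unbiased sketches through smooth activations. Our row sketch is a variant of theirs. We also use randomized multilevel estimation (Rhee and Glynn, 2015) and polynomial estimation of nonsmooth functionals (Cai and Low, 2011). Our replication lemma resembles simulation-extrapolation (Cook and Stefanski, 1994), but it varies the overlap of subsamples at a fixed noise level. Its polynomial combines prescribed zeros with a Chebyshev factor, as in Kahn et al. (1996).

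**Generalization.** Arora et al. (2018) derive generalization bounds from compression under noise-stability conditions. With spectral bounds alone, the sample complexity bounds of Bartlett et al. (2017) and Shamir (2026) are of order $h^2$ up to logarithms. Vardi et al. (2022) prove a lower bound linear in the width. The quadratic lower bound of Daniely and Granot (2019) concerns an error of order $h^{-1/2}$ in our normalization.

Our two bounds concern the same class at a fixed error, and they identify the dependence on the width at every fixed depth.

## 3 Problem Definition

### 3.1 Fully-Connected Neural Networks

Let $\phi(z)=\max\{z,0\}$, applied entry-wise. The class $\mathcal F_{h,L}$ consists of the functions on the unit ball of $\mathbb R^h$ given by

$$
a_0=x,\qquad a_\ell=\phi(W_\ell a_{\ell-1})\quad(1\le\ell\le L),\qquad f(x)=\langle u,a_L\rangle ,
$$

where $W_\ell\in\mathbb R^{h\times h}$ has spectral norm at most $1$ and $\|u\|_2\le1$. Biases are represented by a constant input coordinate. By homogeneity, this normalization amounts to measuring error relative to the product of the norms.

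Throughout, $L\ge2$ is fixed, $h\to\infty$, $\log^{(j)}$ is the $j$-fold natural logarithm, and $\lambda=\log^{(L-1)}h$. The letter $C$ denotes absolute constants. Asymptotic notation may hide dependence on $L$ and on the fixed error parameters.

### 3.2 Neural Network Compression Problem

**Definition 1 (Compressed size).** An *$s$-bit codebook* is a set $\mathcal G$ of at most $2^s$ measurable real functions on the unit ball. Let $\mathrm{size}_\varepsilon(h,L)$ be the least $s$ for which some $s$-bit codebook satisfies

$$
\min_{g\in\mathcal G}\ \mathbb E_{x\sim\mathcal D}|g(x)-f(x)|\le\varepsilon
$$

for every $f\in\mathcal F_{h,L}$ and every distribution $\mathcal D$.

The function $g$ may depend on both $f$ and $\mathcal D$, and it need not be a network. The definition therefore covers pruning, quantization, low-rank factorization, retraining and distillation.

Baykal et al. (2019) call a random reparameterization $\hat f$ of $f$ an *$(\varepsilon,\delta)$-coreset* if $\hat f(x)\in(1\pm\varepsilon)f(x)$ with probability at least $1-\delta$ over $\hat f$ and $x\sim\mathcal D$. Corollary 5 treats this notion.

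## 4 Method

We first describe the hard instances and then the compression scheme.

### 4.1 Hard Instances

The first layer stores a table of secrets. An input selects one secret and supplies a chain of hints. Each hint lets one layer pass from the current secret to the next, and the last secret is the label. An observer who knows only a fraction $\beta$ of one secret learns a fraction $e^{-\Omega(1/\beta)}$ of the next.

Let $\varrho$ be the probability density proportional to $(\sin(z/2)/z)^6$. Its Fourier transform vanishes outside $[-3,3]$. For real $t$, let $\nu_t$ give mass $\varrho(z)$ to each $z\in t+\mathbb Z$. Since $2\pi>6$, Poisson summation gives

$$
\widehat{\nu_t}=\widehat\varrho\quad\text{on }[-3,3],\text{ for every }t. \tag{1}
$$

Thus each $\nu_t$ is a centered probability measure. Its fourth moment is bounded uniformly in $t$.

Let $n$ be a power of two, and let $H$ be the symmetric orthogonal Hadamard matrix with entries $\pm n^{-1/2}$. For a small constant $\alpha$, put $\alpha_j=\alpha^{2^{L-1-j}}$ for $1\le j<L$. Fix an odd integer $q\ge\alpha_1^{-2}$ and the alphabet $A=\{a/q:a\in\mathbb Z,\ |a|<q/2\}$.

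> **Algorithm 1: Sampling $(x,y)$ from $\mathcal D_\Theta$, for a table $\Theta\in A^{n\times n}$**
>
> 1. Draw $J\in[n]$, $y\in\{\pm1\}$ and $X^2,\dots,X^{L-1}\in A^n$ uniformly and independently. Set $X^1=\Theta e_J$ and $X^L=(y/4)\mathbf 1$.
> 2. For $j=1,\dots,L-1$, independently draw $Z^{j+1}_i\sim\nu_{X^{j+1}_i}$ for $i\in[n]$, a uniform diagonal sign matrix $D^j$, a standard Gaussian $G^j\in\mathbb R^n$, and a uniform $V^j\in[-\frac1{2q},\frac1{2q}]^n$. The $j$-th *hint* is $S^j=(D^j,U^j)$, where
> $$U^j=X^j+\alpha_jD^jHZ^{j+1}+\alpha_j^2G^j+V^j \bmod 1\ \in[0,1)^n .$$
> 3. With $B^j_i=(1+D^j_{ii})/2$, return $y$ and $x=(2L)^{-1/2}\big(1,\ e_J,\ n^{-1/2}(U^j,B^j)_{j<L}\big)$.

Note that $\|x\|_2\le1$. To read the hints, take the triangle wave of period $1$ that equals $t$ on $[-\frac14,\frac14]$ and $\frac12-t$ on $[\frac14,\frac34]$. Put $K=q+1$. Let $\chi$ equal this wave on $[-K,K]$ and vanish elsewhere. Starting from $z^1=\Theta e_J$, define

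$$
v^j_i=\frac{\chi\big(U^j_i-z^j_i+2K(1-B^j_i)\big)-\chi\big(U^j_i-z^j_i+2KB^j_i\big)}{\alpha_j},\qquad z^{j+1}=Hv^j, \tag{2}
$$

and let $F_\Theta(x)=\frac4n\sum_i\chi(z^L_i)$.

### 4.2 Sampling the Weights

Let $w\in\mathbb R^h$ with $\|w\|_2\le1$, and let $t>0$. The *sketch* $\mathrm{sk}_t(w)$ treats the entries independently. It keeps $w_j$ with probability $p_j=\min\{1,(1+hw_j^2)/t^2\}$, divides it by $p_j$, and rounds it without bias to an adjacent multiple of $t/\sqrt h$. All sketches below are independent.

Let $\eta$ be a sufficiently small absolute multiple of $\varepsilon/L$, and set

$$
T=\frac{\lambda}{\log^3\lambda},\qquad I=\lceil\log_2(T/\eta)\rceil,\qquad \sigma=T\sqrt{48I},\qquad d=\lceil\sigma/\eta\rceil .
$$

Lemma 7 below supplies an integer $R=\Theta(d\log d)$ and a function $\Psi:\mathbb R^R\to\mathbb R$ for these $d$ and $\sigma$.

> **Algorithm 2: Encoding a network**
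>
> 1. Store $\tilde u$, obtained by rounding $u$ toward zero to multiples of $1/h$.
> 2. For every row $w$ of every $W_\ell$, store an *anchor* $\tilde w=\mathrm{sk}_T(w)$.
> 3. For every row, store a Poisson number of independent *packets*, with mean $3^{L-2}$ times the base rate in the following table.

| Layer | Packet | Base rate |
|---|---|---|
| $1$ | $w^0=\mathrm{sk}_T(w)$ and, independently for each $s\in[I]$ with probability $4^{-s}$, the pair $w^s_+=\mathrm{sk}_{2^{-s}T}(w)$, $w^s_-=\mathrm{sk}_{2^{1-s}T}(w)$ | $2R$ |
| $2$ | $\mathrm{sk}_\eta(w)$ | $T^{-2}$ |
| $\ge3$ | $\mathrm{sk}_T(w)$ | $1$ |

### 4.3 Decoding

At these rates the sampling noise in a typical neuron is much larger than its signal. The decoder removes the resulting bias layer by layer. The remaining noise averages out over the width.

In the decoder and its analysis we rescale the input to $a_0=\sqrt h\,x$ and write $|v|=\|v\|_2/\sqrt h$ for vectors. Then $|a_\ell|\le1$ and $f(x)=\langle u,a_L\rangle/\sqrt h$. The routine for $\hat a_\ell$ receives the packets of layers $1,\dots,\ell$ at $3^{\ell-2}$ times the base rates.

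**The first two layers.** The *value* of a first-layer packet is

$$
\phi(\langle w^0,a_0\rangle)+\sum_{s\text{ present}}4^s\big(\phi(\langle w^s_+,a_0\rangle)-\phi(\langle w^s_-,a_0\rangle)\big). \tag{3}
$$

If row $i$ has at least $R$ packets, choose $R$ of them in random order and call their values $\xi^1_i,\dots,\xi^R_i$. Otherwise the row *falls back*, and all these numbers are set to $\phi(\langle\tilde w,a_0\rangle)$. For row $i$ of the second layer, with anchor $\tilde w$, put

$$
\hat a_{2,i}=\phi(\langle\tilde w,\xi^1\rangle)+T^2\sum_{\text{packets }w'}\Big(\Psi\big(\langle w',\xi^1\rangle,\dots,\langle w',\xi^R\rangle\big)-\phi(\langle\tilde w,\xi^1\rangle)\Big). \tag{4}
$$

**Later layers.** For $\ell\ge3$, define a statistic $\zeta_\ell$ of packets given at $3^{\ell-3}$ times the base rates. It randomly thins the layer-$\ell$ packets to rate $1$, forms the matrix $\hat W_\ell$ with rows

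$$
\hat w=\tilde w+\sum_{\text{packets }w'}(w'-\tilde w),
$$

and returns $\zeta_\ell=\hat W_\ell\hat a_{\ell-1}$. Lemma 8 below extracts overlapping subsamples $N^{\pi,r}$ from a sample with three times this rate, and supplies signed coefficients $c_\pi$. We set

$$
\hat a_\ell=\sum_\pi c_\pi\,\phi\Big(2^{-k_\ell}\sum_{r\le2^{k_\ell}}\zeta_\ell(N^{\pi,r})\Big), \tag{5}
$$

with $k_\ell$ specified in Appendix A.2.5. The output $\hat f(x)$ is $\langle\tilde u,\hat a_L\rangle/\sqrt h$, clipped to $[-1,1]$.

## 5 Analysis

This section states the guarantees. Their proofs are in the Appendix.

### 5.1 Preliminaries

We use four standard facts.

- **Gaussian hypercontractivity** (O'Donnell, 2014). For $\rho$-correlated standard Gaussian vectors $G,G'$, we have $\mathbb E\,g(G)g(G')\le\|g\|_{1+|\rho|}^2$. The Hermite polynomials, defined by $\sum_k\mathrm{He}_k(z)t^k/k!=e^{tz-t^2/2}$, satisfy $\|\mathrm{He}_k\|_4^2\le3^kk!$.
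- **Efron–Stein** (Boucheron et al., 2013). If $Z$ has independent blocks and $Z^{(i)}$ resamples block $i$, then $\operatorname{Var}g(Z)\le\sum_i\mathbb E\,(g(Z^{(i)})-g(Z))_+^2$.
- **Jackson's theorem** (DeVore and Lorentz, 1993). There is a linear map $\mathcal J$ from $C[-4,4]$ to polynomials of degree at most $d$ with $\|\mathcal Jg\|_\infty\le\|g\|_\infty$ and $\|\mathcal Jg-g\|_\infty\le C\operatorname{Lip}(g)/d$.
- **Random matrices** (Vershynin, 2018). An $n\times n$ matrix of independent centered entries in $[-1,1]$ has norm at most $C\sqrt n$ with probability $1-o(1)$.

### 5.2 Lower Bounds for Arbitrary Compression Schemes

We begin by showing that a network of bounded norms can read the hints.

**Lemma 1 (Reading the hints).** Given $L$ and $\delta>0$, for every sufficiently small $\alpha$ there are $C_*,\gamma>0$, independent of $n$, with the following properties. If $\Theta$ is uniform and $h\ge C_*n$, then $2\gamma F_\Theta$ is computed by a member of $\mathcal F_{h,L}$ with probability $1-o(1)$. Moreover, $\mathbb P(yF_\Theta(x)<\frac12)\le\delta/10$ over $\Theta$ and $(x,y)\sim\mathcal D_\Theta$.

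The next estimate says that a smoothed density carrying little information per coordinate varies slowly in a random direction.

**Lemma 2 (Directional derivatives).** Let $n$ be large, $\log^{-2}n\le\beta\le\frac12$, and $1\le k\le1/\beta$. Let $P\le e^{\beta n}$ be a probability density on $(\mathbb R/\mathbb Z)^n$, and let $Q$ be its convolution with $N(0,\tau^2\mathrm{Id})$. For uniform $\vartheta\in\{\pm n^{-1/2}\}^n$,

$$
\mathbb E_\vartheta\|\partial_\vartheta^kQ\|_1\le\big(C\sqrt{\beta k}/\tau\big)^k .
$$

**Definition 2 (Flatness).** A random pair $(X,M)$ with $X\in A^n$ is *$\beta$-flat* if almost surely $\mathbb P(X=a\mid M)\le e^{\beta n}q^{-n}$ for all $a\in A^n$.

**Lemma 3 (Hiding).** Let $(X^j,M)$ be $\beta$-flat, with $n$ and $\beta$ as in Lemma 2. Generate $S^j$ with fresh randomness from a fixed value of $X^{j+1}$. Changing one coordinate of that value changes the law of $(M,S^j)$ by at most $3\exp(-c_0\alpha_j^2/\beta)$ in total variation, where $c_0>0$ is absolute.

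Applying Lemma 3 once per hint gives the main lower bound.

**Theorem 4 (Incompressibility).** For every $L\ge2$ and $\delta\in(0,\frac12)$ there are $\gamma,c>0$ such that the following holds for all large $h$. For every codebook $\mathcal G$ of at most $ch^2/\lambda$ bits, there are $f\in\mathcal F_{h,L}$ and a distribution $\mathcal D_\Theta$ with

$$
\mathbb P\big(yf(x)\ge\gamma\big)\ge1-\delta\qquad\text{and}\qquad\max_{g\in\mathcal G}\ \mathbb P\big(yg(x)>0\big)\le\tfrac12+\delta .
$$

**Corollary 5 (No small coresets).** Fix $L\ge2$, $\varepsilon<1$, $\delta<\frac12$ and $b>0$. For all large $h$, some $f\in\mathcal F_{h,L}$ and some distribution require $\Omega(h^2/(\lambda\log h))$ nonzero weights in every $(\varepsilon,\delta)$-coreset whose weights have magnitude at most $h^b$.

### 5.3 Matching Bounds for Importance Sampling

**Lemma 6 (Row sketches).** The sketch $\mathrm{sk}_t(w)$ is unbiased and takes $O(ht^{-2}\log(2+t)+\log h)$ bits in expectation. For every $v$, the error $\langle\mathrm{sk}_t(w)-w,v\rangle$ has variance at most $2t^2|v|^2$ and $L^4$ norm at most $2(t+t^2)|v|$. If $t\le1$, then $\|\mathrm{sk}_t(w)\|_2\le2$.

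The second layer has independent estimates of its input, which it uses as follows.

**Lemma 7 (Debiasing).** For $d\ge3$ and $\sigma>0$ there are $R=\Theta(d\log d)$ and a $d^{Cd}$-Lipschitz function $\Psi:\mathbb R^R\to\mathbb R$ with $|\Psi(\zeta)-\phi(\zeta_1)|\le\sigma d^{Cd}$ everywhere, such that

$$
|\mathbb E\,\Psi(\zeta)-\phi(\mu)|\le C\sigma/d
$$

whenever $\zeta_1,\dots,\zeta_R$ are i.i.d. with mean $\mu$ and variance at most $\sigma^2$.

Later layers would need more independent estimates than we can store. The next lemma imitates any number of them at the price of tripling the sampling rate. A *Poisson sample with mean $\kappa$* is a finite vector of independent Poisson counts with mean vector $\kappa$.

**Lemma 8 (Signed replication).** For every $k\ge1$ there are $B\le\exp((Ck)^{2k})$, at most $B$ randomized subsampling plans $\pi$, and real coefficients with $\sum_\pi|c_\pi|\le B$, with the following properties. Each plan turns a Poisson sample with any mean $3\kappa$ into $2^k$ Poisson samples $N^{\pi,r}$ with mean $\kappa$, by routing its points independently. For every real statistic $\zeta$ that has mean $\mu$ and variance $v$ on such a sample,

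$$
\Big|\,\mathbb E\sum_\pi c_\pi\,\phi\Big(2^{-k}\sum_r\zeta(N^{\pi,r})\Big)-\phi(\mu)\Big|\le\sqrt{v/2^k}.
$$

The statistic may use fresh randomness at each evaluation.

The coefficients are large. The following bound lets the width absorb them.

**Lemma 9 (Concentration).** Let $Z$ have independent Euclidean blocks $Z_1,\dots,Z_h$, and let $Z'$ be an independent copy with $\mathbb E\|Z_i-Z_i'\|_2^4\le b^4$ for all $i$. If $g$ is $1$-Lipschitz for $|Z|=\|Z\|_2/\sqrt h$, then $\operatorname{Var}g(Z)\le Cb^2/\sqrt h$.

**Theorem 10 (Network compression).** Fix $L\ge2$ and $\varepsilon\in(0,1)$. For all large $h$, Algorithm 2 can be run with a budget of $h^2(\log\lambda)^7/\lambda$ bits so that $\mathbb E|\hat f(x)-f(x)|\le\varepsilon$ for every $f\in\mathcal F_{h,L}$ and every $x$ in the unit ball. Encoding and evaluation each take $h^{2+o(1)}$ arithmetic operations.

**Theorem 11 (Optimal size).** For every $L\ge2$ there are $\varepsilon_L,c_L>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_L)$ and all large $h$,

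$$
c_L\,\frac{h^2}{\log^{(L-1)}h}\ \le\ \mathrm{size}_\varepsilon(h,L)\ \le\ \frac{h^2\,(\log^{(L)}h)^7}{\log^{(L-1)}h}.
$$

### 5.4 Generalization Bounds

Let $\hat L_\gamma(f)$ be the fraction of $m$ i.i.d. labeled examples with $yf(x)\le\gamma$.

**Corollary 12 (Generalization).** Fix $L\ge2$ and $\varepsilon,\gamma,\delta\in(0,1)$, and let $h$ be large.

(a) With probability at least $1-\delta$, every $f\in\mathcal F_{h,L}$ satisfies

$$
\mathbb P(yf(x)\le0)\le\hat L_\gamma(f)+\frac2\gamma\left(\varepsilon+\sqrt{\frac{2h^2\log^7\lambda}{\lambda m}}\right)+\sqrt{\frac{\log(1/\delta)}{2m}} .
$$

(b) The network $f$ of Theorem 4 can be recovered exactly from $O(h\log h)$ examples of $\mathcal D_\Theta$, in polynomial time and with probability $1-o(1)$.

An argument that compresses into an $s$-bit codebook and pays $\sqrt{s/m}$ needs $m=\Omega(h^2/\lambda)$ to certify good accuracy on all these tasks, by Theorem 4. Part (b) shows that nearly the square root of that number of examples suffices to learn them.

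## 6 Conclusion

Under spectral bounds alone, the optimal compression ratio of a ReLU network is an iterated logarithm of its width, with one logarithm for each hidden layer after the first. Knowing the data distribution improves the worst-case ratio by at most $O(\log^7\lambda)$. Any guarantee of polynomial savings must therefore rely on further properties of the network and the data, such as limited cancellation or noise stability.

The results are asymptotic. The margin in the lower bound decreases rapidly with the depth, and the upper bound needs enormous widths. The upper bound saves storage but does not accelerate inference. We leave open the factor $\log^7\lambda$ and the exact sample complexity of $\mathcal F_{h,L}$ at a fixed margin.

## References

- S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
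- C. Baykal, L. Liebenwein, I. Gilitschenski, D. Feldman, D. Rus. Data-dependent coresets for compressing neural networks with applications to generalization bounds. ICLR, 2019.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- J. Cook, L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 1994.
- A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.
- R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.
- P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
- W. Gao, Y.-H. Liu, C. Wang, S. Oh. Rate distortion for model compression: from theory to practice. ICML, 2019.
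- D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.
- B. Isik, T. Weissman, A. No. An information-theoretic justification for model pruning. AISTATS, 2022.
- J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.
- M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
- B. Mussay, M. Osadchy, V. Braverman, S. Zhou, D. Feldman. Data-independent neural pruning via coresets. ICLR, 2020.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- L. Rauchwerger, S. Jegelka, R. Levie. Neural networks with dense computational graphs are not universal approximators. arXiv:2602.07618, 2026.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
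- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- M. Tukan, L. Mualem, A. Maalouf. Pruning neural networks via coresets and convex geometry: towards no assumptions. NeurIPS, 2022.
- G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS, 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

## A Proofs of the Results in Section 5

### A.1 Results for Section 5.2 (Lower Bounds)

#### A.1.1 Proof of Lemma 1

**Accuracy.** Put $Z^1=X^1$ and $\Delta_j=(\mathbb E\|z^j-Z^j\|_2^2/n)^{1/2}$, so that $\Delta_1=0$. Let $v^*$ be the vector in (2) with $Z^j$ in place of $z^j$. Since $Z^j\equiv X^j$ modulo $1$,

$$
U^j_i-Z^j_i\equiv r_i:=\alpha_jD^j_{ii}(HZ^{j+1})_i+\alpha_j^2G^j_i+V^j_i \pmod 1 .
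$$

If $|Z^j_i|\le q$ and $|r_i|\le\frac14$, the term of (2) that is shifted by $2K$ vanishes, and

$$
v^*_i=D^j_{ii}r_i/\alpha_j=(HZ^{j+1})_i+D^j_{ii}\big(\alpha_jG^j_i+V^j_i/\alpha_j\big).
$$

The last term has second moment at most $C\alpha_j^2$.

Given $X^{j+1}$, the coordinates of $Z^{j+1}$ are independent and centered, with bounded fourth moments. Hence $\mathbb E(HZ^{j+1})_i^4\le C$, and the two conditions fail with probability at most $C\alpha_j^4$. We always have $|v_i^*|\le1/\alpha_j$. By Cauchy–Schwarz, the failure event contributes at most $C\alpha_j^2$ to $\mathbb E(v^*_i-(HZ^{j+1})_i)^2$.

As $\chi$ is $1$-Lipschitz and $H^2=\mathrm{Id}$, we obtain

$$
\Delta_{j+1}\le2\Delta_j/\alpha_j+C\alpha_j .
$$

Since $\alpha_{j-1}=\alpha_j^2$, induction gives $\Delta_{j+1}\le C(2^j-1)\alpha_j$. Finally, $4\chi(Z^L_i)=y$ whenever $|Z_i^L|\le K$. Thus $\mathbb E|F_\Theta(x)-y|\le C2^L\alpha$, and Markov's inequality proves the accuracy claim for small $\alpha$.

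**Norms.** The function $\chi$ is a linear combination of $O(K)$ shifted ReLUs. Each of the $L-1$ steps (2), and the final average, therefore takes one hidden layer of $O(n)$ neurons. The constant coordinate and the hints are nonnegative, so they pass through ReLUs unchanged.

Represent each $z^j$, each hint and each block of ReLUs after division by $\sqrt n$. Every weight matrix then consists of $O(1)$ blocks. Each block is a bounded multiple of an identity matrix, $H$, $\Theta/\sqrt n$ or $\mathbf 1/\sqrt n$. The output vector consists of blocks of the last kind. When $\|\Theta\|\le C\sqrt n$, all norms are bounded independently of $n$. Dividing each layer by its bound and padding with zeros gives $2\gamma F_\Theta$ for a constant $\gamma>0$. ∎

#### A.1.2 Proof of Lemma 2

Let $X\sim P$, let $G$ be an independent standard Gaussian vector, and put $Y=X+\tau G\bmod1$. Let $G'$ be a conditionally independent copy of $G$ given $Y$. Both $G$ and $G'$ are marginally standard Gaussian. Differentiating the Gaussian kernel gives

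$$
\partial_\vartheta^kQ(z)=(-\tau)^{-k}Q(z)\,\mathbb E\big[\mathrm{He}_k(\langle\vartheta,G\rangle)\mid Y=z\big].
$$

By Cauchy–Schwarz,

$$
\big(\tau^k\,\mathbb E_\vartheta\|\partial_\vartheta^kQ\|_1\big)^2\le\mathbb E\,\mathcal K(G,G'),\qquad 
\mathcal K(g,g'):=\mathbb E_\vartheta\,\mathrm{He}_k(\langle\vartheta,g\rangle)\mathrm{He}_k(\langle\vartheta,g'\rangle). \tag{6}
$$

**The two copies are nearly orthogonal.** With probability at least $1-e^{-\beta n}$ we have $Q(Y)\ge e^{-\beta n}$. Fix such a $Y$. The conditional density of $G$ relative to Gaussian measure is $p(g)=P(Y-\tau g)/Q(Y)\le e^{2\beta n}$.

For $\rho=\pm\beta$, the density of a $\rho$-correlated Gaussian pair relative to an independent pair is

$$
\mathcal M_\rho(g,g')=(1-\rho^2)^{-n/2}\exp\frac{2\rho\langle g,g'\rangle-\rho^2(\|g\|_2^2+\|g'\|_2^2)}{2(1-\rho^2)} .
$$

Hypercontractivity gives

$$
\mathbb E[\mathcal M_\rho(G,G')\mid Y]\le\|p\|_{1+\beta}^2\le e^{4\beta^2n}.
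$$

If both squared norms are at most $2n$ and $|\langle g,g'\rangle|>7\beta n$, then one of $\mathcal M_{\pm\beta}(g,g')$ exceeds $e^{5\beta^2n}$. This has conditional probability at most $2e^{-\beta^2n}$.

Together with Gaussian tail bounds, this shows that outside an event of probability $e^{-n^{1/5}}$,

$$
|\langle G,G'\rangle|\le7\beta n,\qquad \big|\|g\|_2^2/n-1\big|\le n^{-1/4},\qquad\|g\|_\infty\le n^{1/8}\qquad(g=G,G'). \tag{7}
$$

**Bounding the kernel.** The quantity $\mathcal K(g,g')/k!^2$ is the coefficient of $t^kt'^k$ in

$$
\Phi(t,t')=e^{-(t^2+t'^2)/2}\prod_{i=1}^n\cosh\frac{tg_i+t'g'_i}{\sqrt n}.
$$

Take complex $t,t'$ of modulus $r=\sqrt{k/\beta}\le\log^2n$. Under (7), the expansion $\log\cosh z=z^2/2+O(|z|^4)$ gives

$$
|\Phi(t,t')|\le\exp\big(7\beta r^2+O(r^2n^{-1/4}+r^4n^{-1/2})\big)\le2e^{7k}.
$$

Cauchy's estimate yields $|\mathcal K|\le2k!^2e^{7k}r^{-2k}\le(C\beta k)^k$.

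Also $\|\mathcal K(G,G')\|_2\le\|\mathrm{He}_k\|_4^2\le3^kk!$. The event that (7) fails therefore contributes at most $3^kk!\,e^{-n^{1/5}/2}\le(\beta k)^k$ to (6). ∎

#### A.1.3 Proof of Lemma 3

Suppose that coordinate $i$ changes from $t$ to $t'$. Condition on $M$, $D^j$ and the other coordinates of $Z^{j+1}$, whose joint law is the same in both cases.

By flatness, $X^j+V^j$ has a conditional density $P\le e^{\beta n}$ on the torus. Let $Q$ be its Gaussian smoothing with $\tau=\alpha_j^2$. The direction $\vartheta=D^jHe_i$ is uniform on $\{\pm n^{-1/2}\}^n$ and independent of $M$. Up to a common translation, the two conditional densities of $U^j$ differ by

$$
\int Q(\cdot-\alpha_jz\vartheta)\,\psi(dz),\qquad\psi=\nu_t-\nu_{t'} .
$$

By (1), $\widehat\psi$ vanishes on $[-3,3]$. Fix a smooth function equal to $1/(\mathrm i\omega)$ for $|\omega|\ge3$. This function and its derivative are square integrable, so it is the Fourier transform of some $\Gamma\in L^1(\mathbb R)$. Thus $\widehat\psi=(\mathrm i\omega)^k\,\widehat\Gamma^k\,\widehat\psi$. Comparing Fourier coefficients on the torus, the difference above equals

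$$
\alpha_j^k\int(\partial_\vartheta^kQ)(\cdot-\alpha_jz\vartheta)\,(\psi*\Gamma^{*k})(dz).
$$

By Lemma 2, the total variation distance is at most

$$
(\alpha_j\|\Gamma\|_1)^k\,\mathbb E\|\partial_\vartheta^kQ\|_1\le\big(C\sqrt{\beta k}/\alpha_j\big)^k .
$$

For $k=\lfloor c_0\alpha_j^2/\beta\rfloor$ and small $c_0$, this is at most $e^{-k}\le3e^{-c_0\alpha_j^2/\beta}$. If $k=0$, the claim is trivial. ∎

#### A.1.4 Proof of Theorem 4

Write $\mathsf H$ for Shannon entropy in nats. Call $n\log q-\mathsf H(X\mid M)$ the *deficiency* of $(X,M)$. We use two observations.

**Small deficiency gives flatness.** Let the deficiency be $b$, and put $\iota=\log(q^n\mathbb P(X\mid M))$. Then $\mathbb E\iota=b$ and $\mathbb P(\iota<-t)\le e^{-t}$, so $\mathbb E\iota_+\le b+1$. Replace $X$ by an independent uniform vector when $\iota>\beta n/2$. This happens with probability at most

$$
2(b+1)/(\beta n). \tag{8}
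$$

If $\beta n\ge2$, the new pair is $\beta$-flat, because $e^{\beta n/2}+1\le e^{\beta n}$.

**Hiding gives small deficiency.** Suppose that Lemma 3 applies with bound $\kappa$, and that $X'=X^{j+1}$ is uniform and independent of $(X^j,M)$. Let $p$ be the conditional law of $X'_i$ given $M$, $S^j$ and the other coordinates of $X'$. Its expected total variation distance from uniform is at most $\kappa$. Moreover,

$$
\log q-\mathsf H(p)\le q\sum_a(p_a-1/q)^2\le2q\,\mathrm{TV}(p,\text{uniform}).
$$

By the chain rule, and since conditioning reduces entropy, $(X',(M,S^j))$ has deficiency at most $2q\kappa n$.

**Putting it together.** Take the constants of Lemma 1, and let $n$ be the largest power of two with $C_*n\le h$. Let $\mathcal G$ have $s\le ch^2/\lambda$ bits. With $\operatorname{sgn}0=1$, define

$$
\mathrm{adv}(\Theta)=\max_{g\in\mathcal G}\big|\mathbb E_{\mathcal D_\Theta}\,y\operatorname{sgn}g(x)\big| .
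$$

Draw $\Theta$ uniformly. Let $M$ record a maximizer and the sign of its correlation, which takes at most $s+1$ bits. Put $M^1=(M,J)$ and $M^{j+1}=(M^j,S^j)$. Then $\mathbb E\,\mathrm{adv}(\Theta)$ is the correlation of $y$ with a $\pm1$-valued function of $M^L$.

Subadditivity gives $\mathsf H(X^1\mid M^1)\ge\mathsf H(\Theta\mid M)/n$. So $(X^1,M^1)$ has deficiency at most $(s+1)/n$. Set

$$
\beta_j=\frac{c_0\alpha_j^2}{2\log^{(L-j)}n},\qquad\kappa_j=3e^{-c_0\alpha_j^2/\beta_j}=\frac{3}{(\log^{(L-j-1)}n)^2},
$$

where $\log^{(0)}n=n$. For large $n$, each $\beta_j$ lies in the range of Lemma 2.

Modify Algorithm 1 by making $(X^j,M^j)$ $\beta_j$-flat, as in the first observation, just before $S^j$ is generated. By (8), the first replacement has probability at most $\delta/40$ if $c$ is small enough. For $2\le j<L$, the second observation and (8) bound the replacement probability by

$$
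\frac{2(2q\kappa_{j-1}n+1)}{\beta_jn}=o(1).
$$

In the modified process, $y$ is independent of $(X^{L-1},M^{L-1})$. Change $X^L$ from $\frac14\mathbf 1$ to $-\frac14\mathbf 1$ one coordinate at a time. By Lemma 3, the laws of $M^L$ under the two labels differ by at most $n\kappa_{L-1}=3/n$. Returning to the original process,

$$
\mathbb E\,\mathrm{adv}(\Theta)\le2\big(\delta/40+o(1)\big)+3/n\le\delta/10 .
$$

By Markov's inequality and Lemma 1, with probability at least $0.8-o(1)$ the table $\Theta$ has all three of the following properties: $\mathrm{adv}(\Theta)\le\delta$; the function $f=2\gamma F_\Theta$ is computed in $\mathcal F_{h,L}$; and $\mathbb P(yf(x)<\gamma)\le\delta$. Any such table proves the theorem. ∎

#### A.1.5 Proof of Corollary 5

Consider networks with at most $k$ nonzero weights, each of magnitude at most $h^b$. Rounding the weights toward zero at a sufficiently small inverse polynomial precision changes the output by $o(1)$, uniformly on the unit ball. The rounded networks form a codebook of $O(k\log h)$ bits.

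Suppose that $k\log h$ is a small enough multiple of $h^2/\lambda$. Apply Theorem 4 to this codebook with a parameter $\delta'<(\frac12-\delta)/2$. If the resulting $f$ had a coreset of this size, some realization of it would satisfy $y\hat f(x)\ge(1-\varepsilon)\gamma$ with probability at least $1-\delta-\delta'>\frac12+\delta'$. Its rounding contradicts the theorem. ∎

### A.2 Results for Section 5.3 (Matching Bounds)

#### A.2.1 Proof of Lemma 6

Both steps of the sketch are unbiased. When $p_j<1$, we have $w_j^2/p_j\le t^2/h$ and $|w_j|/p_j\le t^2/\sqrt h$. The entry errors are thus independent and centered, with variance at most $2t^2/h$ and magnitude at most $(t+t^2)/\sqrt h$. This gives both moment bounds. For $t\le1$ only rounding occurs, which gives the norm bound.

The expected number of nonzero entries is at most $2h/t^2$. In grid units, their expected total magnitude is at most $h/t$. Encode their signs, their magnitudes and the gaps between them, using $O(1+\log z)$ bits for an integer $z\ge1$. The gaps sum to at most $h$. Summing the inequality $\log z\le2\log(2+t)+z/(2+t)^2$ gives the stated length. ∎

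#### A.2.2 Proof of Lemma 7

By scaling, take $\sigma=1$. Let $J$ be an odd integer that is a sufficiently large multiple of $d\log d$. Put $R=d+J$, and let $t$ be the median of $\zeta_{d+1},\dots,\zeta_R$. Write $[z]$ for $z$ clipped to $[-d,d]$, so that $|z-[z]|\le z^2/(4d)$.

Apply $\mathcal J$ to $z\mapsto\phi(t+z)-\phi(t)$, obtaining $\sum_{k\le d}b_k(t)z^k$. The coefficients of a degree-$d$ polynomial are at most $C^d$ times its supremum on $[-1,1]$. Hence each $b_k$ is bounded by $C^d$ and, by linearity of $\mathcal J$, is $C^d$-Lipschitz. Define

$$
\Psi(\zeta)=\phi(\zeta_1)+[\phi(t)-\phi(\zeta_1)]+\sum_{k=0}^db_k(t)\prod_{r=1}^k[\zeta_r-t].
$$

The median is $1$-Lipschitz, so the two deterministic bounds follow.

Chebyshev's inequality and a union bound give $\mathbb P(|t-\mu|>z)\le(2/z)^J$. In particular $\mathbb E(t-\zeta_1)^2\le C$. Replacing the first two terms of $\Psi$ by $\phi(t)$ therefore changes its mean by at most $C/d$. Make this replacement.

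Condition on $t$ with $|t-\mu|\le3$. The factors $[\zeta_r-t]$ are independent. Their common mean $\mu'$ satisfies $|\mu'-(\mu-t)|\le10/(4d)$, so $|\mu'|\le4$. The conditional mean of the estimator is $\phi(t)+\sum_kb_k(t)\mu'^k$, which is within $C/d$ of $\phi(\mu)$.

When $|t-\mu|>3$, the error is at most $|t-\mu|+d^{Cd}$. This event contributes at most $(2/3)^J(C+d^{Cd})\le1/d$. ∎

#### A.2.3 Proof of Lemma 8

**An extrapolation formula.** We claim that for every integer $a\ge1$ there are $d\le401k^2a$, nodes $\rho_0,\dots,\rho_d\in[1-1/k,1]$ and reals $c_r$ with

$$
\sum_rc_r=1,\qquad\sum_r|c_r|\le3^d,\qquad\Big|\sum_rc_r\rho_r^m\Big|\le2^{-a}\quad(m=1,2,\dots). \tag{9}
$$

Put $b=400k^2a$, $d=a+b$, $z=e^{-1/(kd)}$ and $\rho_r=z^r$. With $\mathsf T_b$ the Chebyshev polynomial, define the $c_r$ by

$$
p(t)=\sum_rc_rt^r=\frac{\mathsf T_b(t/z^a)\prod_{j=1}^a(t-z^j)}{\mathsf T_b(1/z^a)\prod_{j=1}^a(1-z^j)} .
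$$

Then $p(1)=1$ and $\sum_rc_r\rho_r^m=p(z^m)$.

Since $1-z^j\ge j/(2kd)$, the product in the denominator is at least $(2^{12}k^3)^{-a}$. Also $z^{-a}\ge1+1/(401k^3)$ and $\mathsf T_b(1+t)\ge\frac12(1+\sqrt{2t})^b$, so $\mathsf T_b(z^{-a})\ge2^{25a\sqrt k}$. The denominator is therefore at least $2^a$.

At $t=z^m$, the numerator vanishes for $m\le a$ and has modulus at most $1$ for $m>a$. Its coefficients have absolute sum at most $3^bz^{-ab}2^a\le3^be^a2^a$. This proves (9).

**One split.** Let $\rho\in[1-1/k,1]$, and take a Poisson sample with mean $(1+1/k)\kappa$. Send each point to both children, only the left child, or only the right child with respective probabilities $\rho$, $1-\rho$, $1-\rho$, each divided by $1+1/k$. Discard it otherwise. The children $N',N''$ are Poisson samples with mean $\kappa$.

In one coordinate,

$$
\mathbb E\,e^{-\kappa t}(1+t)^{N'}e^{-\kappa t'}(1+t')^{N''}=e^{\rho\kappa tt'}.
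$$

Comparing coefficients shows that the orthonormal Charlier polynomials of degrees $m,m'$, evaluated at $N'$ and $N''$, have inner product $\rho^m\mathbf 1_{m=m'}$. Expanding a bounded complex function $F$ in the product basis gives

$$
\mathbb E\,F(N')F(N'')=(\mathbb EF)^2+\sum_{m\ge1}\rho^ms_m,\qquad\sum_{m\ge1}|s_m|\le\operatorname{Var}F,
$$

with $s_m$ independent of $\rho$. By (9),

$$
\Big|\sum_rc_r\,\mathbb E_{\rho_r}F(N')F(N'')-(\mathbb EF)^2\Big|\le2^{-a}\operatorname{Var}F . \tag{10}
$$

**A tree of splits.** Thin the given sample to mean $(1+1/k)^k\kappa$, and split it along a binary tree of height $k$. Put $B_0=1$. At height $j$, use (9) with $a_j=\lceil2\log_2B_{j-1}\rceil+3k$. Let $d_j$ be the resulting degree, and put $B_j=3^{d_j}B_{j-1}^2$.

A plan chooses a node $\rho_r$ at every internal vertex. Its coefficient is the product of the corresponding $c_r$. For a tree of height $j$, the coefficients sum to $1$, and both their absolute sum and the number of plans are at most $B_j$. Since $\log B_j+k\le Ck^2(\log B_{j-1}+k)$, the number $B=B_k$ is as claimed.

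Fix a frequency $\omega$ and put $\theta=\min\{1,\omega^2v\}$. For a subtree of height $j$ with root sample $N$, let

$$
F_j(N)=\sum_\pi c_\pi\,\mathbb E\Big[\exp\Big(\mathrm i\omega2^{-k}\sum_{r\le2^j}(\zeta(N^{\pi,r})-\mu)\Big)\,\Big|\,N\Big].
$$

We have $|F_j|\le B_j$ and $\|F_j-1\|_2\le B_j|\omega|\sqrt v$. Hence $\operatorname{Var}F_j\le B_j^2\theta$. The two child subtrees are independent given their root samples, so (10) yields

$$
|\mathbb EF_j-(\mathbb EF_{j-1})^2|\le8^{-k}\theta .
$$

Since $|\mathbb EF_0|\le1$, the errors $e_j=|\mathbb EF_j-(\mathbb EF_0)^{2^j}|$ satisfy $e_j\le8^{-k}\theta+3e_{j-1}$ as long as $e_{j-1}\le1$. By induction, $e_k\le(3/8)^k\theta\le2^{-k}\theta$.

The quantity $(\mathbb EF_0)^{2^k}$ is the characteristic function of $\bar\zeta-\mu$, where $\bar\zeta$ is an average of $2^k$ independent copies of $\zeta$. Now use

$$
\phi(t)=\frac t2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos\omega t}{\omega^2}\,d\omega .
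$$

The linear term is reproduced exactly, and $\int\theta\,\omega^{-2}d\omega=4\sqrt v$. The expectation in the lemma is thus within $2\sqrt v/(\pi2^k)$ of $\mathbb E\phi(\bar\zeta)$. Finally, $|\mathbb E\phi(\bar\zeta)-\phi(\mu)|\le\frac12\sqrt{v/2^k}$. The two errors sum to at most $\sqrt{v/2^k}$. ∎

#### A.2.4 Proof of Lemma 9

Put $\Delta_i=Z_i'-Z_i$ and $m=\sum_i\mathbb E\|\Delta_i\|_2^4\le hb^4$. We may assume $m>0$. After rescaling, it suffices to show $\operatorname{Var}g\le C\sqrt m$ when $g$ is $1$-Lipschitz in the Euclidean norm.

Let $g_t(z)=\min_{z'}\{g(z')+t\|z-z'\|_2^2\}$. Then $0\le g-g_t\le1/(4t)$. For a minimizer $z'$, the vector $v=2t(z-z')$ has norm at most $2$, and

$$
g_t(z+\Delta)-g_t(z)\le\langle v,\Delta\rangle+t\|\Delta\|_2^2 .
$$

Efron–Stein gives

$$
\operatorname{Var}g_t\le8\,\mathbb E\max_i\|\Delta_i\|_2^2+2t^2m\le8\sqrt m+2t^2m .
$$

Take $t=m^{-1/4}$. ∎

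#### A.2.5 Proof of Theorem 10

**Size.** We have $I=O(\log\lambda)$ and $R=O(\lambda/\log^{3/2}\lambda)$. By Lemma 6, each level of a first-layer packet costs $O(hT^{-2}\log T)$ bits in expectation. The first layer therefore costs

$$
O\big(RIh^2T^{-2}\log T\big)=O\big(h^2(\log\lambda)^{13/2}/\lambda\big).
$$

Everything else costs $O(h^2T^{-2}\log T)$. By Markov's inequality, the budget is exceeded with probability $o(1)$. In that case we encode the zero function, which adds $o(1)$ to the expected error. We now analyze the scheme without the budget.

**Second moments and parameters.** Lemmas 6 and 7, applied to (3) and (4), give $\mathbb E|\hat a_2|^2\le\Lambda_2^2$ for a number $\Lambda_2=d^{O(d)}\ge T$. For $\ell\ge3$, a row with $N\sim\mathrm{Poisson}(1)$ packets satisfies

$$
\hat w-w=(1-N)(\tilde w-w)+\sum_{w'}(w'-w).
$$

Hence $\mathbb E|\hat W_\ell v|^2\le(1+4T^2)|v|^2\le9T^2|v|^2$. Define

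$$
k_\ell=\lceil2\log_2(3T\Lambda_{\ell-1}/\eta)\rceil,\qquad\Lambda_\ell=3TB_\ell\Lambda_{\ell-1},
$$

where $B_\ell$ is the bound of Lemma 8 for $k=k_\ell$. Different layers are independent, so induction gives

$$
\mathbb E|\zeta_\ell|^2\le(3T\Lambda_{\ell-1})^2\le2^{k_\ell}\eta^2,\qquad\mathbb E|\hat a_\ell|^2\le\Lambda_\ell^2. \tag{11}
$$

Let $\lambda_\ell=\log^{(L+1-\ell)}h$, so that $\lambda_2=\lambda$ and $\lambda_L=\log h$. We claim that $\log\Lambda_\ell=o(\lambda_\ell/\log\lambda_\ell)$. This holds for $\ell=2$ by the bound on $R$. If it holds for $\ell$, then $k_{\ell+1}=o(\lambda_\ell/\log\lambda_\ell)$, and

$$
\log B_{\ell+1}\le(Ck_{\ell+1})^{2k_{\ell+1}}=e^{o(\lambda_\ell)}=\lambda_{\ell+1}^{o(1)} .
$$

This proves the claim for $\ell+1$. Consequently all of $\Lambda_\ell$, $B_\ell$ and $2^{k_\ell}$ are $h^{o(1)}$. The recursion makes $h^{o(1)}$ calls, which gives the running time.

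**Bias.** Let $\bar a_\ell=\mathbb E[\hat a_\ell\mid\text{anchors}]$. The mean of (3) telescopes to $\mathbb E\phi(\langle\mathrm{sk}_{2^{-I}T}(w),a_0\rangle)$, which is within $\sqrt2\,\eta$ of the true activation. The variance of (3) is at most

$$
2T^2+\sum_{s=1}^I4^s\cdot10\cdot4^{-s}T^2\le12IT^2 .
$$

Condition on the anchors and on the set of rows that fall back. The vectors $\xi^r$ are then i.i.d., and their coordinates are independent with variance at most $12IT^2$. Call their mean $\bar\xi$. A row falls back with probability at most $e^{-R/4}$, so

$$
\mathbb E|\bar\xi-a_1|^2\le2\eta^2+2T^2e^{-R/4}\le3\eta^2 .
$$

Let $W^\circ$ consist of independent $\eta$-sketches $w_i^\circ$ of the rows of $W_2$. Averaging (4) over the second-layer packets cancels the anchor terms. What remains is the average over $w_i^\circ$ of $\Psi(\langle w_i^\circ,\xi^1\rangle,\dots,\langle w_i^\circ,\xi^R\rangle)$. Given $W^\circ$ as well, these arguments are i.i.d. with variance at most $48IT^2=\sigma^2$. Lemmas 7 and 6 give

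$$
\mathbb E|\bar a_2-a_2|\le C\eta+\mathbb E|W^\circ\bar\xi-W_2a_1|\le C\eta .
$$

Now let $\ell\ge3$. Given the anchors, $\zeta_\ell$ is a randomized statistic of a Poisson sample on the finite set of possible (row, packet) pairs. Its conditional mean is $W_\ell\bar a_{\ell-1}$. Apply Lemma 8 to each coordinate and use (11):

$$
\mathbb E|\bar a_\ell-\phi(W_\ell\bar a_{\ell-1})|^2\le2^{-k_\ell}\,\mathbb E|\zeta_\ell|^2\le\eta^2 .
$$

The true layers are $1$-Lipschitz, so $\mathbb E|\bar a_L-a_L|\le CL\eta$. The unclipped output $Y=\langle\tilde u,\hat a_L\rangle/\sqrt h$ therefore satisfies

$$
|\mathbb EY-f(x)|\le CL\eta+h^{-1/2}.
$$

**Variance.** Unroll the recursion. Implement every random choice of the decoder (routing, thinning and ordering) through independent labels attached to the packets. The anchor, packets and labels of a row are then independent of those of every other row.

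Let $Z_{\ell,i}$ list the $i$-th coordinates of all $h^{o(1)}$ evaluations of $\hat a_\ell$. For $\ell=1$ use the vectors $\xi^r$ instead, and put $Z_0=a_0$. Each $Z_{\ell,i}$ is a function of $Z_{\ell-1}$ and of the randomness of row $i$ in layer $\ell$. There is $\Lambda=h^{o(1)}$, $\Lambda\ge1$, with $\mathbb E|Z_\ell|^2\le\Lambda^2$ and with the following two properties.

1. *If two fixed arrays $z,z'$ are supplied in place of $Z_{\ell-1}$, where $\ell\ge2$, then $\mathbb E|Z_\ell(z)-Z_\ell(z')|^2\le\Lambda^2|z-z'|^2$.* Indeed, $\phi$ and $\Psi$ are $h^{o(1)}$-Lipschitz, the coefficients in (4) and (5) are $h^{o(1)}$, and the packet counts there have bounded moments. Every sketch $w'$ of a row $w$ satisfies $\mathbb E\langle w',v\rangle^2\le\langle w,v\rangle^2+2T^2|v|^2$. Average over the rows and use $\|W_\ell\|\le1$.

2. *Given $Z_{\ell-1}$, each $Z_{\ell,i}$ is within $L^4$ distance $\Lambda(1+|Z_{\ell-1}|)$ of a fixed vector.* For $\ell=1$, compare (3) and the fallback value with $a_{1,i}$. For $\ell=2$, compare (4) with $\phi(\langle w,\xi^1\rangle)$, using the bound on $|\Psi(\zeta)-\phi(\zeta_1)|$. For $\ell\ge3$, compare (5) with the same expression in which each $\hat w$ of layer $\ell$ is replaced by $w$. In each case the remaining errors are controlled by the fourth-moment bound of Lemma 6.

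Consider the martingale for $Y$ that reveals one layer at a time. By property 1, its value after layer $\ell$ is a $\Lambda^L$-Lipschitz function of $Z_\ell$. Given the earlier layers, the blocks $Z_{\ell,i}$ are independent. Property 2 and Lemma 9 give

$$
\operatorname{Var}Y\le\sum_{\ell=1}^L\frac{C\Lambda^{2L+2}\,\mathbb E(1+|Z_{\ell-1}|)^2}{\sqrt h}=h^{-1/2+o(1)} .
$$

Clipping cannot increase the error. Hence $\mathbb E|\hat f(x)-f(x)|\le CL\eta+o(1)\le\varepsilon$. ∎

#### A.2.6 Proof of Theorem 11

Apply Theorem 4 with $\delta=\frac18$. For every $g\in\mathcal G$, the event that $yf(x)\ge\gamma$ and $yg(x)\le0$ has probability at least $\frac14$. Thus $\mathbb E|f-g|\ge\gamma/4$, and the lower bound holds with $\varepsilon_L=\gamma/4$.

For the upper bound, associate with each encoding in Theorem 10 the decoder's output averaged over its own randomness. These functions form a codebook of the stated size. By Jensen's inequality and Fubini's theorem, for every $f$ and $\mathcal D$ some member has error at most $\varepsilon$. ∎

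### A.3 Results for Section 5.4 (Generalization Bounds)

**Proof of Corollary 12.** (a) The codebook just constructed has $s\le h^2(\log\lambda)^7/\lambda$ bits, and its functions take values in $[-1,1]$. Apply its guarantee to the empirical distribution. Massart's lemma bounds the Rademacher complexity of the codebook by $\sqrt{2s/m}$. That of $\mathcal F_{h,L}$ is therefore $\mathfrak R_m\le\varepsilon+\sqrt{2s/m}$. The claim follows from the standard margin bound

$$
\mathbb P(yf(x)\le0)\le\hat L_\gamma(f)+\frac{2\mathfrak R_m}{\gamma}+\sqrt{\frac{\log(1/\delta)}{2m}},
$$

which holds for all $f$ simultaneously with probability at least $1-\delta$ (Mohri et al., 2018).

(b) Given $J=j$, we have $U^1_i\equiv\Theta_{ij}+r_i$ modulo $1$, where $r_i$ is symmetric and $\mathbb Er_i^2\le C\alpha^2$. For small $\alpha$, the mean of $e^{2\pi\mathrm iU^1_i}$ is therefore $e^{2\pi\mathrm i\Theta_{ij}}$ times a real number in $[\frac12,1]$. By Hoeffding's inequality, $Cq^2\log n$ examples with $J=j$ identify $\Theta_{ij}\in A$ with failure probability at most $n^{-3}$. Among $O(q^2n\log n)$ examples, every $j$ occurs this often with probability $1-o(1)$. A union bound over the entries recovers $\Theta$, and hence $f$. ∎
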